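# Stable Hölder Exponents of Solution Mappings Are Unit Fractions, with Applications to Ball Constrained Least Squares Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a necessary and sufficient condition for the solutions of $0\in F(x)+\mathcal T(x)$ to obey a Hölder estimate that survives small smooth perturbations of $F$. Here $\mathcal T$ is any definable mapping whose graph is closed and has dimension at most the number of equations, such as the normal cone mapping of a closed semialgebraic set. A single equation can have any exponent in $(0,1]$, but the best exponent that survives is always one of $1,\frac12,\frac13,\dots$ or $0$. The exponent $1/k$ survives exactly when the Taylor polynomial of degree $k$ avoids a closed set determined by $\mathcal T$, and a radius theorem ties the Hölder modulus to this set. Consequences include an implicit function theorem with uniform constants, a parallel result for Kurdyka–Łojasiewicz exponents, and the sharp exponent $1/(m+1)$ throughout a generic $m$-parameter family. Applications to linear, nonlinear and separable least squares over a ball are given.

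## 1. Introduction

Optimality systems, variational inequalities and complementarity problems with parameters all lead to a solution mapping

$$\mathcal S(p):=\{x\in\mathbb R^n:\ 0\in F(p,x)+\mathcal T(x)\},\tag{1.1}$$

where $F$ is smooth and $\mathcal T$ is set-valued. For the minimization of $f$ over a set $C$, one takes $F=\nabla_xf$ and the normal cone $\mathcal T=N_C$.

The Lipschitz theory of (1.1) goes back to Robinson [15, 16]; see [6]. Its regularity conditions are useful largely because they persist under $C^1$-small changes of $F$. Radius theorems identify the size of the smallest destructive perturbation with the reciprocal of the Lipschitz modulus [5, 6]. Gfrerer and Outrata [10] characterize strong subregularity at all points near a given one through limits of tangent subspaces to the graph.

Much less is known when Lipschitz estimates fail. Second order conditions give the exponent $\frac12$ [9, 14], and explicit exponents are known for the trust region subproblem [12]. Hölder strong subregularity at a point survives perturbations that vanish to high enough order there [4]. Wang and Hu [20] extend Robinson's theorem to an arbitrary exponent $\alpha$, under a flatness assumption on $F$ when $\alpha<1$. For ball constrained linear least squares (Ball-LS) they obtain the exponents $1$, $\frac12$ and $\frac13$, and they ask for well-behaved selections of solution mappings; see also [21].

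These results do not say which Hölder estimates persist under general small perturbations. The question is delicate even for equations. The complex roots of $z^2=v$ are $\frac12$-Hölder in $v$ everywhere, yet for $z^2+2t\bar z=v$ the exponent drops to $\frac13$ at some points, however small $t>0$ is.

A related question is which exponents occur in typical families. Typical semialgebraic problems are Lipschitz stable [8], but degenerate members are unavoidable in families. Generic degeneracies have been classified for one-parameter nonlinear programs [13] and for constraint systems with at most four parameters [11]. Estimating exponents through multiplicities is wasteful, since multiplicities of size $2^{\sqrt m}$ occur in codimension $m$ [17].

The contributions of this paper are the following.

1. We characterize the equations for which the exponent $1/k$ persists, by a condition on the Taylor polynomial of degree $k$, and prove a radius theorem of order $k$ (Theorem 3.2). It follows that the best persistent exponent is a unit fraction or zero (Corollary 3.3).
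2. We derive an implicit function theorem without flatness or convexity assumptions. Its constant is uniform in the base parameter and controls every continuous selection (Theorem 3.4). In a generic $m$-parameter family it applies at every solution with $k=m+1$, whatever $n$ and $\mathcal T$ are (Theorem 3.5).
3. We prove the corresponding result for Kurdyka–Łojasiewicz (KL) exponents (Theorem 4.1) and apply the theory to least squares over a ball (Propositions 4.2 and 4.3).

For $k=1$, the first item is close to known results [5, 10]; the new content is the case $k\ge2$. Several tools are borrowed. For $\mathcal T=0$, Definition 3.1 is the test curve description of Morin singularities due to Porteous and Gaffney; see [1]. The derivative bounds in Lemma 3.9 are an elementary case of Yomdin's parametrization technique [22]. Part V of the main proof uses Tougeron's idea of making a zero isolated by generic terms of high order [19].

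Section 2 collects preliminaries. Section 3 states and proves the results on generalized equations. Section 4 treats optimization and least squares, and Section 5 concludes.

## 2. Preliminary

### 2.1. Notations

Norms of vectors are Euclidean, and $e_j$ is the $j$th coordinate vector. The closed unit ball is $\mathcal B$. Once a point $x_0$ is fixed, $B_\delta:=x_0+\delta\mathcal B$. The Taylor polynomial of degree $k$ of a map $G$ at $a$ is $j_a^kG$.

We work in either of two settings, fixed in advance.

- In the *general setting*, all maps from subsets of $\mathbb R^n$ to $\mathbb R^d$ are *admissible*.
- In the *gradient setting*, $d=n$ and the admissible maps are the gradients.

Let $V_k$ be the space of admissible polynomial maps of degree at most $k$. Taylor polynomials of admissible maps are admissible.

Given $F$ and $x_0$, a map $G$ is *$(k,\delta)$-close* if it is admissible and $C^k$ on $B_\delta$, and all derivatives of $G-F$ of orders $0,\dots,k$ have norm at most $\delta$ on $B_\delta$.

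### 2.2. Definability

"Definable" refers to a fixed o-minimal structure on the real field. The reader may take it to mean semialgebraic. Structures containing the exponential function are also allowed. We use the following facts [7].

- **Cell decomposition.** For each $l$, a definable set is a finite disjoint union of $C^l$ cells, compatible with any finitely many definable subsets. After a permutation of coordinates, a cell is the graph of a definable $C^l$ map on an open subset of some $\mathbb R^e$. In particular, a definable function on an interval is $C^l$ and has locally constant sign outside a finite set.
- **Uniform finiteness.** The sets in a definable family of finite sets have bounded cardinality.
- **Choice and curve selection.** A definable family of nonempty sets has a definable selection. Each point in the closure of a definable set is the limit of a continuous definable curve in that set.
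- **Dimension.** Closures and projections do not increase dimension. A definable set with $q$-dimensional fibers over an $e$-dimensional base has dimension $e+q$.

**Standing assumption.** The graph $\Gamma$ of $\mathcal T:\mathbb R^n\rightrightarrows\mathbb R^d$ is closed and definable, and $\dim\Gamma\le d$.

Definable maximal monotone mappings satisfy it, by Minty's parametrization. So does the limiting subdifferential $\partial g$ of a definable function $g$ that is continuous on its closed domain, and in particular $N_C$ for closed definable $C$. The dimension bound for $\partial g$ follows from the *projection formula* [3]: $\operatorname{dom}g$ has a finite partition into definable $C^1$ manifolds $M$ on which $g$ is $C^1$ and

$$\langle w,u\rangle=d(g|_M)(x)u\qquad(x\in M,\ w\in\partial g(x),\ u\in T_xM).\tag{2.1}$$

### 2.3. Continuity

For a map $G$, put

$$\operatorname{res}_G(x):=\operatorname{dist}(0,G(x)+\mathcal T(x)),\qquad \mathcal S_G(v):=\{x:\ v\in G(x)+\mathcal T(x)\}.$$

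The distance to the empty set is $+\infty$. Points of $\mathcal S_G(0)$ are called *solutions* of $G$.

**Definition 2.1 (Upper Hölder exponent).** The map $G$ has *exponent* $\alpha>0$ at a solution $\bar x$ if there are $\lambda,\eta>0$ such that

$$\mathcal S_G(v)\cap(\bar x+\eta\mathcal B)\subseteq\mathcal S_G(0)+\lambda\|v\|^\alpha\mathcal B\qquad(\|v\|\le\eta).$$

**Definition 2.2 (Stable exponent).** Let $F$ be admissible and $C^\infty$ near a solution $x_0$. A number $\alpha\in(0,1]$ is *stable* if, for some $l$ and $\delta>0$, every $(l,\delta)$-close $C^\infty$ map has exponent $\alpha$ at each of its solutions in $\operatorname{Int}B_\delta$. The supremum of the stable numbers is $\alpha_{\rm st}(F,x_0)$, with $\sup\emptyset=0$.

This definition requires neither isolated solutions nor any uniformity of $\lambda$ and $\eta$.

## 3. Stable Hölder Exponents of Generalized Equations

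The results are stated in Section 3.1. Section 3.2 prepares four lemmas, and Section 3.3 contains the proofs.

### 3.1. Stable Hölderian Implicit Function Theorem

**Definition 3.1 (Contact).** A $C^k$ map $G$ has *$k$-contact* at $a$ if there is a $C^{k+1}$ curve $(x(s),w(s))$ in $\Gamma$, defined near $s=0$, such that

$$x(0)=a,\qquad x'(0)\ne0,\qquad G(x(s))+w(s)=o(|s|^k).\tag{3.1}$$

Define

$$\Sigma_k:=\operatorname{cl}\{(a,Q)\in\mathbb R^n\times V_k:\ Q\text{ has $k$-contact at }a\}.$$

Contact depends only on $j_a^kG$. If $G$ is $C^{k+1}$, the remainder in (3.1) is $O(|s|^{k+1})$. Since $x'(0)\neq0$, a contact curve can be reparametrized by one of the coordinates $x_j$.

**Theorem 3.2 (Characterization and radius).** *Let $k\ge1$, and let $F$ be admissible and $C^k$ near a solution $x_0$. The following are equivalent.*

**(A1)** *$(x_0,j^k_{x_0}F)\notin\Sigma_k$.*

**(A2)** *For some $\delta>0$, every $(k,\delta)$-close map has only isolated solutions in $\operatorname{Int}B_\delta$.*

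**(A3)** *For some $\delta,\kappa>0$, every $(k,\delta)$-close map $G$ and every nonempty connected set $X\subseteq B_\delta$ satisfy*

$$(\operatorname{diam}X)^k\le\kappa\sup_{x\in X}\operatorname{res}_G(x).\tag{3.2}$$

*Under (A3), each such $G$ and each $\bar x\in\operatorname{Int}B_\delta$ satisfy*

$$\|x-\bar x\|^k\le2\kappa\operatorname{res}_G(x)\quad\text{for all $x$ near }\bar x.\tag{3.3}$$

*If $F$ is $C^\infty$, the three conditions are also equivalent to the following.*

**(A4)** *For some $l$ and $\delta>0$, every $(l,\delta)$-close $C^\infty$ map has, at each of its solutions in $\operatorname{Int}B_\delta$, some exponent larger than $\frac1{k+1}$.*

*Finally, let $\kappa_k$ be the infimum of the constants $\kappa$ for which (A3) holds with some $\delta$, and let*

$$\sigma_k:=\inf\big\{\|H\|:\ H\in V_k\text{ homogeneous of degree }k,\ \big(x_0,\,j^k_{x_0}F+H(\cdot-x_0)\big)\in\Sigma_k\big\},$$

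*where $\|H\|:=\max_{\|u\|=1}\|H(u)\|$ and $\inf\emptyset=+\infty$. There is a constant $C$, depending only on $\mathcal T$ and $k$, such that in $[0,+\infty]$*

$$\frac1{\sigma_k}\le\kappa_k\le\frac C{\sigma_k}.\tag{3.4}$$

For $F$ of class $C^\infty$, let $\operatorname{ord}(F,x_0)$ be the least $k\ge1$ satisfying (A1), or $\infty$ if there is none. Since $(k+1)$-contact implies $k$-contact, (A1) holds for every $k\ge\operatorname{ord}(F,x_0)$.

**Corollary 3.3 (Unit fractions).** *For every admissible $C^\infty$ map $F$ and every solution $x_0$,*

$$\alpha_{\rm st}(F,x_0)=\frac1{\operatorname{ord}(F,x_0)}\in\Big\{1,\frac12,\frac13,\dots\Big\}\cup\{0\}.$$

*When this number is positive, it is itself stable.*

We now return to (1.1). Write

$$\mathcal S_\delta(p):=\mathcal S(p)\cap B_\delta,\qquad\mu(p,q):=\max_{x\in B_\delta}\|F(p,x)-F(q,x)\|.$$

**Theorem 3.4 (Implicit function theorem).** *Let $F(p,x)$ be admissible in $x$, with $x$-derivatives of orders $0,\dots,k$ jointly continuous near $(p_0,x_0)$. Suppose that $x_0\in\mathcal S(p_0)$ and that $F(p_0,\cdot)$ satisfies (A1). Then there are $\delta,\lambda>0$ and a neighborhood $\mathcal W$ of $p_0$ with the following properties.*

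**(R1)** *$\mathcal S_\delta(p_0)=\{x_0\}$, and $\mathcal S_\delta(p)$ is finite for all $p\in\mathcal W$.*

**(R2)** *For every $q\in\mathcal W$ and all $p$ near $q$,*

$$\mathcal S_\delta(p)\subseteq\mathcal S_\delta(q)+\lambda\mu(p,q)^{1/k}\mathcal B.$$

**(R3)** *Every continuous selection $x(\cdot)$ of $\mathcal S_\delta$ on a segment $[p,q]\subseteq\mathcal W$ satisfies*

$$\|x(p)-x(q)\|\le\lambda\max_{p'\in[p,q]}\mu(p',q)^{1/k}.$$

**(R4)** *If $\mathcal T$ is maximal monotone and $F(p_0,\cdot)$ is monotone, then $\mathcal S_\delta$ has nonempty values on $\mathcal W$. If moreover every $F(p,\cdot)$ is monotone, then $\mathcal S_\delta$ is single-valued and continuous on $\mathcal W$.*

Thus, if $F$ is $\beta$-Hölder in $p$ uniformly in $x$, all continuous selections on convex subsets of $\mathcal W$ are $\beta/k$-Hölder with a common constant.

**Theorem 3.5 (Generic families).** *Let $F:\mathbb R^m\times\mathbb R^n\to\mathbb R^d$ be $C^\infty$ and admissible in $x$. For almost every $P\in V_{m+1}$, the family $F(p,x)+P(x)$ satisfies (A1) with $k=m+1$ at every parameter and every solution. On a compact set of pairs $(p,x)$, this property persists under $C^{m+1}$-small admissible changes of the family. For $m\geq1$, the resulting exponent $\frac1{m+1}$ cannot be improved in general.*

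**Remark 3.6.**

1. The set $\Sigma_k$ is semialgebraic when $\mathcal T$ is (Lemma 3.10). Then (A1) is a finite combination of polynomial sign conditions on $x_0$ and the derivatives of $F$ there. For $\mathcal T=0$, $d=n$ and $k=1$, it says that $DF(x_0)$ is nonsingular.
2. Theorem 3.4 does not contain the theorem of [20], which concerns one base parameter and allows a continuum of solutions. By (A2), a continuum of solutions rules out every stable exponent.

**Example 3.7.** Both examples are in the general setting.

(a) Let $n=d=1$, $F=0$ and $\mathcal T(x)=\operatorname{sgn}(x)|x|^\beta$, where $k\ge2$ and $k-1<\beta<k$. The best exponent at $0$ is $1/\beta$. There is no $k$-contact at $0$, because $\mathcal T$ is not $C^{k+1}$ there. Contact at $a\ne0$ requires $Q^{(k)}(a)=-\mathcal T^{(k)}(a)$, whose absolute value tends to infinity as $a\to0$. Hence (A1) holds. Since $1/\beta<1/(k-1)$, we get $\alpha_{\rm st}=1/k$.

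(b) Let $\mathcal T=0$ and $F(z)=z^2$ on $\mathbb C=\mathbb R^2$. Then $\alpha_{\rm st}(F,0)=\frac13$. Indeed, $z^2+2t\bar z-3t^2$ is $O(s^3)$ along $z=t+is+s^2/(4t)$, so (A1) fails for $k=2$.

Now suppose that a cubic map $Q$ near $F$ has $3$-contact at a point $a$ near $0$. Its local algebra at $a$ maps onto $\mathbb R[s]/(s^4)$. The complexification of $Q$ has exactly four zeros near $0$, counted with multiplicity. So $a$ is the only one, and the local algebra equals $\mathbb R[s]/(s^4)$. Up to invertible transformations, $Q$ is then $(s^4,u)$ near $a$ and has Brouwer degree $0$. This is impossible, since $F$ has degree $2$.

### 3.2. Technical Lemmas

**Lemma 3.8 (Extension from a curve).** *Let $x:J\to\mathbb R^n$ and $v:J\to\mathbb R^d$ be $C^{k+1}$ on an open interval $J$, with $x_j(s)=s$. Let $s_0\in J$ and $b=x(s_0)$. There is an admissible $C^k$ map $E$ on $\{u:u_j\in J\}$ with the following properties.*

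1. *$E(x(s))=v(s)$ on $J$.*
2. *If $v(s)=o(|s-s_0|^k)$, then $j_b^kE=0$.*
3. *Suppose that $\|v^{(l)}(s_0)\|\le L\varepsilon r^{-l}$ for $0\le l\le k+1$ and $\|x^{(l)}(s_0)\|\le Lr^{1-l}$ for $1\le l\le k+1$. Then $\|D^lE(b)\|\le C\varepsilon r^{-l}$ for $0\le l\le k$, where $C$ depends only on $L,k,n$.*

*Proof.* In the general setting take $E(u)=v(u_j)$. In the gradient setting take

$$E(u)=v(u_j)+\langle v'(u_j),u-x(u_j)\rangle e_j,$$

which is the gradient of

$$\int_{s_0}^{u_j}\langle v(s),x'(s)\rangle\,ds+\langle v(u_j),u-x(u_j)\rangle.$$

Property 1 is immediate. In property 2 we have $v=O(|s-s_0|^{k+1})$ and $v'=O(|s-s_0|^k)$, so $E(u)=O(\|u-b\|^{k+1})$. For property 3, the map $u-x(u_j)$ vanishes at $b$, and its $i$th derivative there has norm at most $(1+L)r^{1-i}$. The Leibniz rule gives the bound. ∎

The next lemma is the central step. It turns a long connected set of approximate solutions into an exact contact of a nearby polynomial.

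**Lemma 3.9 (Creating a contact).** *There is a constant $C$, depending only on $\mathcal T$ and $k$, with the following property. Let $Q\in V_k$, let $X$ be connected with diameter $r\in(0,\infty)$, let $a\in X$, and suppose that $\operatorname{res}_Q\le\varepsilon$ on $X$. Then there are $b\in a+r\mathcal B$ and $P\in V_k$ such that $Q-P$ has $k$-contact at $b$ and*

$$\|D^lP(b)\|\le C\varepsilon r^{-l}\qquad(0\le l\le k).\tag{3.5}$$

*Proof.* The coordinate projections of $X$ are intervals. One of them, say the $j$th, contains an open interval $I$ of length $r/\sqrt n$. Since $\mathcal T$ has closed values, for every $s\in I$ there is $(x,w)\in\Gamma$ with

$$x_j=s,\qquad\|x-a\|\le r,\qquad\|Q(x)+w\|\le\varepsilon.$$

These conditions are definable in all their variables. Fix, once and for all, a definable choice of $(x,w)$ as a function of $(j,Q,a,r,\varepsilon,s)$, wherever one exists. Write it as $(x(s),w(s))$, and put $v(s)=Q(x(s))+w(s)$.

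Outside a finite subset of $I$, this curve is $C^{k+2}$, and every component of the derivatives of $x$ and $v$ up to order $k+2$ has locally constant sign. By uniform finiteness, the exceptional set has fewer than $M$ points, where $M$ depends only on $\mathcal T$ and $k$. Hence there is an open interval $J\subseteq I$ of length $r/(M\sqrt n)$ on which all components of the derivatives of $x$ and $v$ up to order $k+1$ are monotone.

If $|u|\le A$ on $[s-h,s+h]$ and $u'$ is monotone there, then $u'(s)$ lies between the left and right difference quotients. Thus $|u'(s)|\le2A/h$. Let $s_0$ be the midpoint of $J$, and let $h=|J|/(2k+4)$. Apply this estimate $k+1$ times to the components of $v$ and $x-a$, shortening the interval by $h$ at both ends each time. This gives

$$\|v^{(l)}(s_0)\|\le L\varepsilon r^{-l}\quad(0\le l\le k+1),\qquad\|x^{(l)}(s_0)\|\le Lr^{1-l}\quad(1\le l\le k+1),$$

where $L$ depends only on $\mathcal T$ and $k$.

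Take $E$ from Lemma 3.8, and put $b=x(s_0)$ and $P=j_b^kE$. Then (3.5) holds, and

$$(Q-P)(x(s))+w(s)=(E-P)(x(s))=o(|s-s_0|^k).\qquad∎$$

**Lemma 3.10 (Dimension of the contact set).** *Fix any decomposition of $\Gamma$ into $C^{k+1}$ cells. The pairs $(a,Q)$ admitting a contact curve inside a single cell are dense in $\Sigma_k$. The set $\Sigma_k$ is definable, and*

$$\dim\Sigma_k\le\dim V_k-k.$$

*Proof.* Let $Q$ have $k$-contact at $a$ along a curve parametrized by $x_j$. Let $E$ extend $v(s)=Q(x(s))+w(s)$ as in Lemma 3.8. Then $j_a^kE=0$, and $(Q-E)(x(s))+w(s)$ vanishes identically.

The preimages of the cells are finitely many locally closed sets covering the parameter interval, so the union of their interiors is dense. Choose $s_i$ in this union with $x(s_i)\to a$. The pairs $(x(s_i),j^k_{x(s_i)}(Q-E))$ have contact curves inside single cells and converge to $(a,Q)$. This proves density.

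Now fix a cell of dimension $e\le d$ and an index $j$. Consider the $k$-jets of curves in this cell that are parametrized by $x_j$. They form a definable set, because the cell is the graph of a definable $C^{k+1}$ map. At the base point of such a jet, $x_j$ can be taken as the first local coordinate on the cell. The jet is determined by its base point and by $k$ derivatives of the other $e-1$ coordinates. So this set of jets is empty or has dimension $e+k(e-1)$.

For a fixed jet, (3.1) is a system of $(k+1)d$ affine equations in $Q$. They are independent, since by Lemma 3.8 the $k$-jet of $Q(x(s))$ can be prescribed arbitrarily. The corresponding pairs $(a,Q)$ therefore form a definable set of dimension at most

$$e+k(e-1)+\dim V_k-(k+1)d\le\dim V_k-k.$$

Taking a finite union and then the closure preserves definability and this bound. ∎

**Lemma 3.11 (Pointwise estimate).** *Let $G$ be $C^k$ near $\bar x$. If (3.2) holds for all nonempty connected subsets of a neighborhood of $\bar x$, then (3.3) holds.*

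*Proof.* Suppose not, and let $Q=j^k_{\bar x}G$. Since $G(x)-Q(x)=o(\|x-\bar x\|^k)$, the point $\bar x$ lies in the closure of the definable set

$$\Big\{x\ne\bar x:\ \operatorname{res}_Q(x)<\frac2{3\kappa}\|x-\bar x\|^k\Big\}.$$

Choose a continuous curve $x(s)$ in this set with $x(s)\to\bar x$ as $s\downarrow0$. The set $X=x((0,\tau])$ is connected. Its diameter $r$ is positive and at least $\|x-\bar x\|$ for each $x\in X$. For small $\tau$, we therefore have $\operatorname{res}_G\le\frac3{4\kappa}r^k$ on $X$. This contradicts (3.2). ∎

### 3.3. Proofs of the Theorems

**Proof of Theorem 3.2.** The proof has five parts.

**Part I. The upper bound in (3.4), and (A1) ⇒ (A3).**

Let $0<\theta<\kappa_k$. For every large $i$ there are a $(k,1/i)$-close map $G_i$ and a connected set $X_i\subseteq B_{1/i}$, of diameter $r_i>0$, such that

$$\sup_{X_i}\operatorname{res}_{G_i}<r_i^k/\theta.$$

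Choose $a_i\in X_i$ and put $Q_i=j^k_{a_i}G_i$. Then $Q_i\to j^k_{x_0}F$. The oscillation of $D^kG_i$ on $B_{1/i}$ tends to zero, so Taylor's formula gives

$$\sup_{X_i}\operatorname{res}_{Q_i}\le(\theta^{-1}+o(1))\,r_i^k.$$

Lemma 3.9 provides $b_i\to x_0$ and $P_i\in V_k$ such that

$$(b_i,Q_i-P_i)\in\Sigma_k,\qquad\|D^lP_i(b_i)\|\le C(\theta^{-1}+o(1))\,r_i^{k-l}.$$

The derivatives of order below $k$ tend to zero, and those of order $k$ are bounded. Along a subsequence, $-P_i$ converges to $H(\cdot-x_0)$, where $H$ is homogeneous of degree $k$ and $\|H\|\le C/\theta$. As $\Sigma_k$ is closed, $\sigma_k\le C/\theta$. Letting $\theta\uparrow\kappa_k$ proves the upper bound.

Closedness of $\Sigma_k$ also shows that (A1) implies $\sigma_k>0$. Then $\kappa_k<\infty$, which is (A3).

**Part II. The lower bound in (3.4).**

Suppose that (A3) holds with $\delta$ and $\kappa$, and let $H$ be as in the definition of $\sigma_k$. There are $a_i\to x_0$ and $Q_i\to j^k_{x_0}F+H(\cdot-x_0)$ such that $Q_i$ has $k$-contact at $a_i$. For large $i$, we have $a_i\in\operatorname{Int}B_\delta$, and the map

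$$G=F-j^k_{a_i}F+Q_i-H(\cdot-a_i)$$

is $(k,\delta)$-close. Along the contact curve of $Q_i$,

$$\operatorname{res}_G(x(s))\le(\|H\|+o(1))\,\|x(s)-a_i\|^k.$$

Apply (3.2) to $X=x([0,\tau])$ and let $\tau\downarrow0$. This gives $1\le\kappa\|H\|$, and the lower bound follows.

**Part III. (A3) ⇒ (A2) and (A4).**

Lemma 3.11 gives (3.3). Hence each solution $\bar x\in\operatorname{Int}B_\delta$ of a $(k,\delta)$-close map $G$ is isolated, and $G$ has exponent $1/k$ there.

**Part IV. (A2) ⇒ (A1).**

Suppose that (A1) fails. Then there are pairs $(a,Q)$ arbitrarily near $(x_0,j^k_{x_0}F)$ such that $Q$ has $k$-contact at $a$. Put

$$G_0:=F+Q-j_a^kF.\tag{3.6}$$

Then $G_0-F$ is an arbitrarily small element of $V_k$, and $j_a^kG_0=Q$.

Parametrize the contact curve by a coordinate, and let $E$ extend $Q(x(s))+w(s)$ as in Lemma 3.8. The map $Z:=G_0-Q+E$ is admissible and $C^k$ near $a$, and $j_a^kZ=0$.

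Let $\chi$ be smooth, compactly supported and equal to $1$ near $0$, and put $\chi_t=\chi((\cdot-a)/t)$. In the general setting let $Z_t=\chi_tZ$. In the gradient setting write $Z=\nabla\psi$ with $\psi(a)=0$, and let $Z_t=\nabla(\chi_t\psi)$. In both cases $Z_t\to0$ in $C^k$ as $t\downarrow0$, by the Leibniz rule and $j_a^kZ=0$.

Near $a$, the map $G_0-Z_t$ equals $Q-E$. So all points $x(s)$ near $a$ are solutions of $G_0-Z_t$, and (A2) fails for every $\delta$.

**Part V. (A4) ⇒ (A1).**

Suppose that $F$ is $C^\infty$ and that (A1) fails. Take $a$, $Q$ and $G_0$ as in (3.6), and put $N=1+\dim V_k>k$. The affine space

$$\{(a,Q'):\ Q'\in V_N,\ j_a^kQ'=Q\}$$

contains $(a,j_a^NG_0)$ and has dimension $\dim V_N-N+1$. By Lemma 3.10, this exceeds $\dim\Sigma_N$. So the space contains pairs $(a,Q')\notin\Sigma_N$ arbitrarily near $(a,j_a^NG_0)$.

Put $G=G_0+Q'-j_a^NG_0$. Then $G-F$ is an arbitrarily small element of $V_N$. The point $a$ is a solution of $G$, and it is isolated by Parts I and III applied with $N$ in place of $k$.

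The map $G$ still has $k$-contact at $a$. Along the contact curve, $x(s)\in\mathcal S_G(v(s))$ with $v(s)=O(|s|^{k+1})$, whereas

$$\operatorname{dist}(x(s),\mathcal S_G(0))=\|x(s)-a\|\ge c|s|$$

for some $c>0$ and all small $s$. Hence $G$ has no exponent larger than $\frac1{k+1}$ at $a$, and (A4) fails for all $l$ and $\delta$. ∎

**Proof of Corollary 3.3.** If (A1) holds for $k$, then $1/k$ is stable by (3.3). If it fails for $k$, then (A4) fails, so $\alpha_{\rm st}\le\frac1{k+1}$. Apply the first statement to $k=\operatorname{ord}(F,x_0)$ when this is finite, and the second to all $1\le k<\operatorname{ord}(F,x_0)$. ∎

**Proof of Theorem 3.4.** Take $\delta_0$ and $\kappa$ from (A3) for $F(p_0,\cdot)$. Choose an open neighborhood $\mathcal W$ on which $F(p,\cdot)$ is $(k,\delta_0)$-close. By (3.3), there is $\delta<\delta_0$ with $\mathcal S_\delta(p_0)=\{x_0\}$. Put $\lambda=(2\kappa)^{1/k}$.

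Each $\mathcal S_\delta(p)$ is compact and consists of isolated points. This gives (R1).

Since $\Gamma$ is closed, any given neighborhood of $\mathcal S_\delta(q)$ contains $\mathcal S_\delta(p)$ for all $p$ near $q$. Each $x\in\mathcal S_\delta(p)$ satisfies $\operatorname{res}_{F(q,\cdot)}(x)\le\mu(p,q)$. Applying (3.3) at the finitely many points of $\mathcal S_\delta(q)$ gives (R2).

For (R3), apply (3.2) to $G=F(q,\cdot)$ and the connected set $x([p,q])$.

For (R4) we use standard facts on monotone mappings [18, Chapter 12]. The mapping $\mathcal T+N_{B_\delta}$ is maximal monotone, so

$$x\mapsto(I+\mathcal T+N_{B_\delta})^{-1}(x-F(p,x))$$

is a continuous self-map of $B_\delta$. By Brouwer's theorem, the zero set $K(p)$ of $F(p,\cdot)+\mathcal T+N_{B_\delta}$ is nonempty. If $F(p,\cdot)$ is monotone, this sum is maximal monotone and $K(p)$ is convex.

Since $K(p_0)\cap\operatorname{Int}B_\delta=\{x_0\}$, convexity gives $K(p_0)=\{x_0\}$. The graph of $K$ is closed. After shrinking $\mathcal W$, we thus have $K(p)\subseteq\operatorname{Int}B_\delta$, and so $K(p)=\mathcal S_\delta(p)$. If every $F(p,\cdot)$ is monotone, these sets are convex and finite, hence singletons. Continuity follows from the closed graph. ∎

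**Proof of Theorem 3.5.** Put $k=m+1$. If (A1) fails somewhere for $F+P$, then $P$ lies in the image of $\mathbb R^m\times\Sigma_k$ under the smooth map

$$(p,a,Q)\mapsto Q-j_a^kF(p,\cdot).$$

By Lemma 3.10, $\mathbb R^m\times\Sigma_k$ is a finite union of $C^1$ manifolds of dimension less than $\dim V_k$. Its image has measure zero. Persistence on compact sets follows because $\Sigma_k$ is closed.

For sharpness, let $d=n$ and let $\mathcal T(x)=\{0\}$ near $0$, as is the case for $N_{\mathcal B}$. Consider the gradient family

$$F(p,x)=\Big(x_1^{m+1}+\sum_{i=1}^mp_ix_1^{i-1},\ x_2,\dots,x_n\Big).\tag{3.7}$$

For any family that is $C^{m+2}$-near this one, solve the last $n-1$ equations for $x_2,\dots,x_n$. The first equation becomes $u(p,s)=0$, where $s=x_1$ and $u$ is $C^{m+1}$-near $s^{m+1}+\sum p_is^{i-1}$.

For (3.7), the system $u=\partial_su=\dots=\partial_s^mu=0$ has a nondegenerate zero at $(p,s)=0$. It therefore has a zero $(p^*,s^*)$ for every nearby family, and there $\partial_{p_1}u\ne0$ and $\partial_s^{m+1}u\ne0$. The solution $s^*$ at $p^*$ is isolated. Varying $p_1$ alone gives solutions for which $|p_1-p_1^*|$ is of exact order $|s-s^*|^{m+1}$. So every nearby family has a parameter at which no exponent above $\frac1{m+1}$ holds. ∎

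## 4. Stable Exponents of Optimization and Least Squares

Unless stated otherwise, this section uses the gradient setting.

### 4.1. KL Exponents

A function $\varphi$ has *KL exponent* $\theta\in(0,1)$ at a critical point $\bar x$ if, for some $\lambda>0$,

$$|\varphi(x)-\varphi(\bar x)|^\theta\le\lambda\|v\|\quad\text{for all $x$ near $\bar x$ and all }v\in\partial\varphi(x).$$

This is the two-sided form of the inequality.

**Theorem 4.1.** *Let $g$ be definable and continuous on its closed domain, let $\mathcal T=\partial g$, and let $f$ be $C^\infty$. Let $x_0$ be a critical point of $f+g$, and let $k\ge1$.*

1. *If $\operatorname{ord}(\nabla f,x_0)\le k$, there is $\delta>0$ such that, whenever $\nabla\tilde f$ is $(k,\delta)$-close, $\tilde f+g$ has KL exponent $\frac k{k+1}$ at each of its critical points in $\operatorname{Int}B_\delta$.*
2. *Otherwise, there are arbitrarily small polynomials $h$ of degree at most $k+2$ such that $f+h+g$ has a critical point, arbitrarily near $x_0$, with no KL exponent below $\frac{k+1}{k+2}$.*

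Thus the best KL exponent in $[\frac12,1)$ that survives perturbation, if there is one, belongs to $\{\frac12,\frac23,\frac34,\dots\}$ and equals $1/(1+\alpha_{\rm st})$.

*Proof.* (1) Take $\delta$ from (A3). Let $\varphi=\tilde f+g$, let $\bar x\in\operatorname{Int}B_\delta$ be critical, and put $\psi=j^{k+1}_{\bar x}\tilde f+g$. We first prove a version of the Bochnak–Łojasiewicz inequality [2]:

$$|\psi(x)-\psi(\bar x)|\le2\|x-\bar x\|\,\|v\|\quad\text{for }(x,v)\in\operatorname{gph}\partial\psi\text{ near }(\bar x,0).\tag{4.1}$$

Otherwise, (4.1) fails along a definable curve $(x(s),v(s))\to(\bar x,0)$. We may parametrize it so that $\|x(s)-\bar x\|=s$. For small $s>0$, the curve is $C^1$, the function $\|v(s)\|$ is nondecreasing, and $x(s)$ stays in one manifold of (2.1). The components of $x'$ are monotone, so $x'(s)$ and $(x(s)-\bar x)/s$ have the same limit, a unit vector. Therefore

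$$|\psi(x(s))-\psi(\bar x)|\le\int_0^s\|v\|\,\|x'\|\le2s\|v(s)\|,$$

a contradiction.

By continuity of $\varphi$ on its domain, it suffices to prove the KL inequality for small $v\in\partial\varphi(x)$. Put $r=\|x-\bar x\|$. By (3.3), $r^k\le2\kappa\|v\|$. Taylor's formula and (4.1) give

$$|\varphi(x)-\varphi(\bar x)|\le2r\big(\|v\|+o(r^k)\big)+o(r^{k+1})=O\big(\|v\|^{(k+1)/k}\big).$$

(2) Decompose $\Gamma$ into $C^{k+1}$ cells, each lying over one manifold of (2.1). By Lemma 3.10 and (3.6), an arbitrarily small polynomial of degree at most $k+1$ changes $f$ into a function $\tilde f$ whose gradient has $k$-contact at a point $a$ near $x_0$, along a curve inside one cell. Parametrize this curve by $s=x_j-a_j$.

The subgradient $v(s)=\nabla\tilde f(x(s))+w(s)$ is $C^{k+1}$ and is $O(|s|^{k+1})$. By (2.1), the derivative of $(\tilde f+g)(x(s))$ is $\langle v(s),x'(s)\rangle$. So for some real $c$,

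$$(\tilde f+g)(x(s))-(\tilde f+g)(a)=cs^{k+2}+o(|s|^{k+2}).$$

Adding a small multiple of $(x_j-a_j)^{k+2}$ makes $c\ne0$ and keeps $v(s)=O(|s|^{k+1})$. Any KL exponent $\theta$ at $a$ then satisfies $(k+2)\theta\ge k+1$. ∎

### 4.2. Parametric Nonlinear Least Squares over a Ball

Fix $R>0$ and consider

$$\min_{\|x\|\le R}\ \tfrac12\|h(p,x)+P(x)\|^2.\tag{4.2}$$

The next result assumes nothing about the rank of the Jacobian, the size of the residual, or strict complementarity.

**Proposition 4.2.** *Let $h:\mathbb R^m\times\mathbb R^n\to\mathbb R^d$ be $C^\infty$, with $d\ge n$ and $m\ge1$. For almost every polynomial map $P:\mathbb R^n\to\mathbb R^d$ of degree at most $m+2$, the sets $\mathcal M(p)$ of global minimizers of (4.2) are finite, and every $p_0$ has a constant $\lambda$ such that*

$$\mathcal M(p)\subseteq\mathcal M(p_0)+\lambda\|p-p_0\|^{1/(m+1)}\mathcal B\quad\text{for all $p$ near }p_0.$$

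*For $d=n$, the exponent is sharp.*

*Proof.* Put $k=m+1$ and $\tilde h=h+P$. We exclude two null sets of polynomials.

First, let $\mathcal T_0(x)=\{0\}\subseteq\mathbb R^d$ on $R\mathcal B$ and $\mathcal T_0(x)=\emptyset$ elsewhere. Its graph has dimension $n\le d$. By Theorem 3.5 in the general setting and Fubini's theorem, for almost every $P$ the equation $0\in\tilde h(p,x)+\mathcal T_0(x)$ satisfies (A1) everywhere.

Second, let $\mathcal T=N_{R\mathcal B}$ in the gradient setting. On the open set where $e:=\tilde h(p,a)\ne0$, consider

$$\Psi(p,a,P)=\Big(a,\ j_a^k\nabla\tfrac12\|\tilde h(p,\cdot)\|^2\Big)\in\mathbb R^n\times V_k.$$

Vary $P$ in the direction $u(\cdot)e$, where $u$ is a scalar polynomial of degree at most $k+1$. The derivative of the second component is $j_a^k\nabla\big(u\langle e,\tilde h(p,\cdot)\rangle\big)$. The factor $\langle e,\tilde h(p,\cdot)\rangle$ is nonzero at $a$, so multiplication by it is invertible on $(k+1)$-jets. Hence $\Psi$ is a submersion.

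By Lemma 3.10, $\Psi^{-1}(\Sigma_k)$ is a finite union of $C^1$ manifolds of codimension at least $n+k>n+m$. Its projection to the space of $P$ is therefore null.

Fix $P$ outside both null sets, and fix $p_0$. By compactness, every neighborhood of $\mathcal M(p_0)$ contains $\mathcal M(p)$ for all $p$ near $p_0$.

If the optimal value at $p_0$ is positive, the stationarity system satisfies (A1) at every minimizer. So $\mathcal M(p_0)$ is finite, and (R1) and (R2) give the inclusion.

If the optimal value is zero, let $L$ be a local Lipschitz constant of $\tilde h$ in $p$, uniform on the ball. Each $x\in\mathcal M(p)$ satisfies $\|\tilde h(p,x)\|\le L\|p-p_0\|$, and hence $\|\tilde h(p_0,x)\|\le2L\|p-p_0\|$. Now (3.3) for $\mathcal T_0$ gives finiteness and the inclusion.

Sharpness follows by taking $h$ near (3.7), since zeros in the ball are global minimizers. ∎

### 4.3. Ball-LS and Separable NLS

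Consider the separable nonlinear least squares problem

$$\min_{\|x\|\le R,\ y\in\mathbb R^l}f(x,y):=\tfrac12\|A(y)x-b\|^2,\tag{4.3}$$

where $A(\cdot)$ is $C^\infty$ and $R>0$. Ball-LS is the case $l=0$. Let $\mathcal T$ be the normal cone mapping of the feasible set.

Call a local minimizer $(x_0,y_0)$ *degenerate* if $\ker A(y_0)\ne\{0\}$ and $\nabla_xf(x_0,y_0)=0$. In the notation of [20], this is the rank-deficient case with $\Delta\le0$, for which the exponents $\frac12$ and $\frac13$ are obtained there.

**Proposition 4.3.** *At a degenerate local minimizer of (4.3), the stable exponent is $0$. At every other minimizer of Ball-LS, it is $1$.*

*Proof.* Let $(x_0,y_0)$ be degenerate. Choose a unit vector $z\in\ker A(y_0)$ with $\langle z,x_0\rangle\le0$, and put $e=A(y_0)x_0-b$. On the line $(x_0+tz,y_0)$ we have

$$\nabla_xf=0,\qquad\nabla_yf=tc,\qquad\text{where }c_i=\langle e,\partial_iA(y_0)z\rangle.$$

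We show that $c=0$. For $0\le t\le R$, the point $x(t)=(1-t^2/R^2)x_0+tz$ is feasible. Since $A(y_0)^{\mathsf T}e=0$,

$$f(x(t),y_0)-f(x_0,y_0)=O(t^4).$$

Also $\nabla_yf(x(t),y_0)=tc+O(t^2)$. Therefore

$$f(x(t),y_0-t^2c)-f(x_0,y_0)=-t^3\|c\|^2+O(t^4),$$

and local minimality forces $c=0$.

So $\nabla f$ vanishes on the whole line. The functions $f(x+\eta x_0,y)$ converge to $f$ locally in $C^\infty$ as $\eta\downarrow0$. Their gradients vanish on a line through the interior point $((1-\eta)x_0,y_0)$. Hence (A2) fails for every $k$, and the stable exponent is $0$.

Now let $l=0$. Any two points $(x_1,w_1)$ and $(x_2,w_2)$ of $\operatorname{gph}N_{R\mathcal B}$ satisfy

$$\langle w_1-w_2,x_1-x_2\rangle\ge\frac{\|w_1\|+\|w_2\|}{2R}\|x_1-x_2\|^2.$$

Thus a $C^1$ curve in this graph has $\langle w',x'\rangle\ge R^{-1}\|w\|\,\|x'\|^2$. If $Q$ has $1$-contact at $a$, then $w(0)=-Q(a)$ and $w'(0)=-DQ(a)x'(0)$. So some unit vector $u$ satisfies

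$$\langle DQ(a)u,u\rangle+R^{-1}\|Q(a)\|\le0.$$

This condition is closed, so it holds throughout $\Sigma_1$. At $(x_0,\nabla f)$ it reads $\|Au\|^2+R^{-1}\|\nabla f(x_0)\|\le0$, which means that $x_0$ is degenerate. At every other minimizer, (A1) holds with $k=1$. ∎

The fractional exponents of [20] therefore depend on the perturbed problem remaining a linear least squares problem. In the sharpness example of [20], $f(x)=\frac12(x_1-1)^2$ on the unit disk, the instability comes from the interior.

On the unit circle, the same objective has stable exponent exactly $\frac13$ at $(1,0)$. There, $k$-contact means that the tangential component of the gradient has zero $k$-jet in the angle $s$. For $f$, this component is $\frac12s^3+O(s^5)$, so (A1) fails for $k=2$ and holds for $k=3$.

## 5. Conclusion

A generalized equation satisfying the standing assumption has the stable Hölder exponent $1/k$ or better exactly when its Taylor polynomial of degree $k$ avoids $\Sigma_k$. Equivalently, its nearby solutions remain isolated under all $C^k$-small perturbations. The estimate is then uniform, and its modulus obeys a radius theorem. The condition fails only in codimension at least $k$, which yields the exponent $1/(m+1)$ for generic families.

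Two cases are not covered. One is $\dim\Gamma>d$, which includes feasibility problems with solution sets of positive dimension. The other is KKT systems in which only the objective and constraint functions may be perturbed. For these, (A1) in the general setting is sufficient, but we have not shown it to be necessary. We leave open whether stable exponents are unit fractions in these two cases.
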